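# The Global Optimum of $L_{q<1}$-Regularised Classification with Many Irrelevant Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting global optimum of $L_q$-regularised logistic regression, at the critical order of regularisation, and of maximum $L_q$-margin classification, for $0<q<1$. The $m$ features are independent Gaussians, a fixed number of them are relevant, and the sample size satisfies $\log^4 n\le\log m=o(n)$. The limit is the value of a stochastic control problem, and a greedy polynomial-time algorithm comes within any fixed tolerance of it. With noise-free labels, the maximum margin classifier has test error asymptotic to a constant times $(\log m/n)^{(2-q)/(2+q)}$. With logistic label noise, its error converges to a limit strictly between the Bayes error and $1/2$. With noise-free labels and suitable regularisation, $L_q$ logistic regression has error $O((\log m/n)^{2/(2+q)})$ in probability. In contrast, $L_1$ has error at least of order $(\log m/n)^{2/3}/\log n$ for every regularisation parameter, provided that $\log m\le n^{1/4}$ and the relevant weights are not all equal in magnitude.

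## 1 $L_{q<1}$-Regularised Classification

Let $(x_j,y_j)$, $j=1,\dots,n$, be independent examples with $x_j\sim N(0,I_m)$. The labels depend on a unit vector $w^*$ supported on a set $S$ of $r$ features. They are either

- *clean*, $y=\operatorname{sign}\langle w^*,x\rangle$, or
- *noisy*, $P(y\mid x)=1/(1+\exp(-\theta y\langle w^*,x\rangle))$ for $y=\pm1$, with $\theta>0$.

We study the test error $er(w)=P(y\langle w,x\rangle\le0)$ of the global solutions of

$$\min_w\ \sum_{j=1}^n\varphi(y_j\langle w,x_j\rangle)+\alpha\|w\|_q^q,\qquad \|w\|_q^q=\sum_i|w_i|^q. \tag{1}$$

The loss $\varphi$ is either the logistic loss $\ell(x)=\log(1+\exp(-x))$ or the barrier $\iota$, which is $0$ on $[1,\infty)$ and $+\infty$ elsewhere. The barrier gives the maximum $L_q$-margin classifier. Throughout, $q\in(0,1)$, $r$, $\theta$ and the non-zero entries of $w^*$ are fixed, and

$$n\to\infty,\qquad L:=\log m,\qquad \log^4n\le L=o(n). \tag{2}$$

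Kabán and Durrant [1] asked when a fractional norm generalises better than $L_1$. Their simulations showed an advantage when few features are relevant. Their bound, however, reduces to Ng's $L_1$ bound [2] through $\|w\|_1\le\|w\|_q$, so it cannot show one.

Later work established minimax rates over $L_q$ balls [3] and error bounds for concave penalties [4] in least squares. Exact results are harder to obtain. Minimising a fractional norm is NP-hard in general [5], and the predictions in [6] for the global optimum rest on the non-rigorous replica method.

Sharp results on interpolating predictors concern convex norms [7–12]. The closest to ours is due to Stojanovic, Donhauser and Yang [7], for $\log m$ up to a small power of $n$. They show that the maximum $L_1$-margin classifier has error of order $n^{-1/3}$ on clean labels, up to factors of $\log m$, and that it is consistent on noisy labels. We know of no corresponding result for $q<1$.

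Several of our tools come from elsewhere. The lower bound on (1) adapts the union bound for Derrida's generalised random energy model [13]. It uses the Parisi recursion, whose control interpretation appears in [14]. Stochastic control has been used to construct algorithms for perceptron problems with $m$ proportional to $n$ [15, 16]. Our selection of features resembles the sparse regression encoder of [17]. The main new point is that, for a fractional norm, the lower bound and the algorithm meet.

## 2 Analysis

We write $|\cdot|$ for the Euclidean norm and "w.h.p." for "with probability tending to one". Constants $c,C>0$ may depend on the fixed parameters.

Split $w$ into $R=\langle w,w^*\rangle$, the coordinates $\tau\in\mathbb R^{r-1}$ of $w_S$ in an orthonormal basis perpendicular to $w^*$, and the irrelevant weights $v\in\mathbb R^{m-r}$. The margins are

$$y_j\langle w,x_j\rangle=Rs_j+\langle\tau,z_j\rangle+(Zv)_j,\qquad s_j=y_j\langle w^*,x_j\rangle .$$

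The entries of the $z_j$ and of $Z$ are independent standard Gaussians, independent of the $s_j$. With $T(w)=|\tau|^2+|v|^2$ and an independent $G\sim N(0,1)$,

$$er(w)=P\big(Rs+\sqrt{T(w)}\,G\le0\big). \tag{3}$$

For clean labels and $R>0$ this equals $\pi^{-1}\arctan(\sqrt{T(w)}/R)$.

Define a scale $A$, a measure $\mu$ and a constant $\chi$ as follows.

| labels | $A$ | $\mu$ | $\chi$ |
|---|---|---|---|
| clean | $(n/L)^{(2-q)/(2+q)}$ | $\sqrt{2/\pi}\,da$ on $[0,\infty)$ | $\Vert w^*\Vert_q^q$ |
| noisy | $1$ | the law of $s$ | $0$ |

Put $k=n/A$ and $D=(k/L)^{1-q/2}$. Then $k/L\to\infty$, and $D=A^q$ for clean labels. We take $\alpha=\lambda k/D$ with $\lambda>0$ fixed, which is what we mean by the critical order. For the barrier, the solutions do not depend on $\alpha$. Let $J_n(w)$ be the objective (1) divided by $k$.

Let $B$ be a one-dimensional Brownian motion. A *control* on $[0,T]$ is a jointly measurable family of processes $u^a_t$, indexed by a real number $a$, each progressively measurable for the filtration of $B$. Set

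$$U^a=\int_0^Tu^a_t\,dt,\qquad e(t)=\tfrac12\int E(u^a_t)^2\,\mu(da),\qquad K(u)=\int_0^Te(t)^{1-q/2}dt,$$

$$J(\rho,T,u)=\int E\,\varphi(\rho a+B_T+U^a)\,\mu(da)+\lambda\chi|\rho|^q+\lambda K(u). \tag{4}$$

Let $J^*$ be the infimum over $\rho\in\mathbb R$, $T\ge0$ and $u$. Let $\mathcal O$ be the set of limit points of $(\rho,T)$ along minimising sequences.

**Theorem 1.** Assume (2) and $\alpha=\lambda k/D$. For both losses and both label models, $J^*$ is finite, $\mathcal O$ is non-empty and compact, and the following hold.

(i) $\min_wJ_n(w)\to J^*$ in probability.

(ii) If $J_n(\hat w)\to J^*$ in probability, then the distance of $(R(\hat w)/A,\,T(\hat w))$ from $\mathcal O$ tends to zero in probability.

(iii) For each $\varepsilon>0$, a randomised algorithm using $\mathrm{poly}(n,m)$ arithmetic operations w.h.p. finds $w$ with $J_n(w)\le J^*+\varepsilon$. It depends on $r$ and on the parameters of (4), but is not given $S$ or $w^*$.

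For the barrier, $\mathcal O$ turns out to be a single point, so the test error has exact asymptotics.

**Theorem 2.** Assume (2), and let $\hat w$ be any maximum $L_q$-margin classifier.

(a) For clean labels there is $C_q\in(0,\infty)$, depending only on $q$, such that

$$er(\hat w)=(C_q+o_P(1))\,\|w^*\|_q^{2q/(2+q)}\Big(\frac{\log m}{n}\Big)^{(2-q)/(2+q)} .$$

(b) For noisy labels, $er(\hat w)$ converges in probability to a constant that depends only on $q$ and $\theta$. This constant lies strictly between the Bayes error and $1/2$.

Section 3 constructs the algorithm, and the Appendix contains the remaining proofs.

**Comments.** Among so many irrelevant features, some feature has correlation about $\sqrt{2L}$ with any prescribed direction in $\mathbb R^n$. Giving it weight $h$ moves the margins by $h\sqrt{2L}$ in that direction. It also adds noise of variance $h^2$ to every margin, at a cost of $h^q$. These three effects become $u$, $B$ and $K$ in (4), and the elapsed time becomes $T(w)$.

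At $q=1$, splitting a weight among many features costs nothing, so the noise can be made to vanish. At $q<1$, splitting is penalised and the noise remains. Thus small $q$ improves the exponent in Theorem 2(a) from $1/3$ towards $1$, but every $q<1$ loses the consistency that $L_1$ has under label noise.

## 3 Implementation

### 3.1 Selecting a Batch of Features

Divide the columns of $Z$ into $n^2$ pools of equal size, discarding any remainder. A *batch* is specified by a unit vector $\xi\in\mathbb R^n$, an integer $\nu$ and a weight $h>0$, all of which may depend on the past. From each of $\nu$ unused pools, it selects the column with the largest inner product with $\xi$ and gives it weight $h$.

**Lemma 1.** A batch adds $\nu h^q$ to $\|v\|_q^q$ and changes the margins by

$$(1+o(1))\,h\nu\sqrt{2L}\;\xi+h\sqrt\nu\,G,$$

where $G\sim N(0,I_n)$ is independent of the past and is known to the algorithm. W.h.p. the scalar $o(1)$ is uniform over all batches.

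*Proof.* Selection does not affect the component of a selected column $\zeta$ perpendicular to $\xi$. So, for a fresh $g\sim N(0,1)$, the vector $\zeta-(\langle\zeta,\xi\rangle-g)\xi$ is standard Gaussian. A pool has size $\exp((1+o(1))L)$. Gaussian tail bounds and (2) therefore give $\langle\zeta,\xi\rangle-g=(1+o(1))\sqrt{2L}$, except with probability $o(n^{-2})$. Sum over the batch. ∎

### 3.2 Repairing Violated Margins

**Lemma 2.** Let $0<q\le1$, $L\le k\le n$ and $0<\eta\le1$. Let $g,p\in[0,\infty)^n$ be independent of the unused pools, with $|g|\le\eta\sqrt k$ and $\sum_j\exp(-p_j)\le Mk$. Then w.h.p. $O(\log n)$ batches produce $v$ such that, coordinatewise,

$$Zv\ge g-p-1/n,\qquad\text{and}\qquad \|v\|_q^q\le C(M,q)\,\eta^q(k/L)^{1-q/2}.$$

*Proof.* Put $g^0=g$, $\sigma_l=\eta2^{-l}$ and $\nu=\lceil C_0k/L\rceil$, where $C_0\ge4$. Batch $l\ge1$ uses weight $\sigma_l/\sqrt\nu$ and the direction of $g^{l-1}$, or any non-negative direction if $g^{l-1}=0$. With $G^l$ its Gaussian vector, define $g^l=(-\sigma_lG^l-2^{-l}p)_+$.

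We have $|g^l|\le\sigma_l|(-G^l-p)_+|$. The last norm is a 1-Lipschitz function of $G^l$ with second moment at most $CMk$. By Gaussian concentration, for a large enough $C_0=C_0(M)$, w.h.p.

$$|g^{l-1}|\le\sigma_l\sqrt{C_0k}$$

in all $O(\log n)$ rounds. Lemma 1 then shows that batch $l$ adds at least $g^{l-1}+\sigma_lG^l\ge g^{l-1}-g^l-2^{-l}p$. These bounds telescope, and $|g^l|\le1/n$ after $O(\log n)$ rounds. The total cost is $\nu^{1-q/2}\sum_l\sigma_l^q$. ∎

### 3.3 Following a Control

Write $\|\cdot\|$ for the norm of $L^2(\mu\otimes P)$. Up to a constant factor, $K^{1/(2-q)}$ is the norm of $L^{2-q}([0,T];L^2(\mu\otimes P))$. Hölder's inequality gives

$$\|U\|\le\sqrt2\,T^{(1-q)/(2-q)}K(u)^{1/(2-q)}. \tag{5}$$

**Proposition 1.** If $J(\rho,T,u)<\infty$ and $\varepsilon>0$, an algorithm as in Theorem 1(iii) w.h.p. achieves $J_n(w)\le J(\rho,T,u)+\varepsilon$.

*Proof.* For clean labels $\rho>0$, by Lemma 3 in the Appendix. In both models, therefore, $\exp(-\rho a)$ and its square are $\mu$-integrable.

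*Simplifying the control.* Consider controls that, on each interval $(t_{l-1},t_l]$ of a finite partition, equal $f_l(a,B_{t_1},\dots,B_{t_{l-1}})$. Here $f_l$ is continuous, piecewise linear and compactly supported. Such controls are dense in the above norm, by the usual approximation of adapted processes. Given $\eta\in(0,1/2)$, choose one, $u'$, with $K(u')\le K(u)+\eta$ and $\|U'-U\|\le\eta$.

Let $\psi=\ell$ for the logistic loss and $\psi(x)=(1-x)_+^2$ for the barrier. Then $\psi\le\varphi$, $\psi(x)\le C\exp(-x)$, and $\sqrt\psi$ is 1-Lipschitz. Hence

$$\big\|\sqrt\psi(\rho a+B_T+U')\big\|\le\big\|\sqrt\varphi(\rho a+B_T+U)\big\|+\eta. \tag{6}$$

*The relevant weights.* The entries of $\sum_jy_jx_j$ are w.h.p. of order $n$ on $S$ and $O(\sqrt{nL})=o(n)$ elsewhere. The $r$ largest in magnitude identify $S$, so we may analyse the algorithm as if it were given $S$.

Estimate $w^*$ by a unit vector $\bar w$ supported on $S$. For noisy labels, normalise $\sum_jy_jx_{j,S}$, which has error $O_P(n^{-1/2})$. For clean labels, find a separating vector by linear programming, which has error $O_P(\log n/n)$ by the VC bound.

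Set $w_S=\rho A\bar w$ and $\bar a_j=Ay_j\langle\bar w,x_j\rangle$. In probability, $\|w_S\|_q^q/D\to\chi|\rho|^q$ and $\max_j|\bar a_j-As_j|\to0$. By Chebyshev's inequality, $k^{-1}\sum_jf(As_j)\to\int f\,d\mu$ for continuous $f=O(\exp(-\rho a))$. Uniform continuity on compact sets and the exponential bound give the same limit with $\bar a_j$.

*The irrelevant weights.* We build an independent Brownian path $B_j$ for each example. At step $l$, put $\Delta=t_l-t_{l-1}$ and $d_j=\Delta f_l(\bar a_j,B_{j,t_1},\dots,B_{j,t_{l-1}})$. Run a batch in the direction of $d$ (any direction if $d=0$) with

$$\nu=1+\lfloor|d|^2/(2L\Delta)\rfloor,\qquad h=\sqrt{\Delta/\nu}.$$

It adds $d+\sqrt\Delta\,G$ to the margins, up to an error of norm $o_P(\sqrt k)$. Use $\sqrt\Delta\,G$ as the next Brownian increments.

Conditionally on the $\bar a_j$, the averages used below have variance $O_P(1/k)$, so they converge to their $\mu\otimes P$ integrals. In particular $|d|^2/k\to2\Delta^2e'(t_l)$, where $e'$ belongs to $u'$. The batch therefore costs $D(\Delta\,e'(t_l)^{1-q/2}+o_P(1))$, and the total cost is $D(K(u')+o_P(1))$.

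The final margins are within $o_P(\sqrt k)$ in norm of $X_j=\rho\bar a_j+B_{j,T}+U'_j$. Also, $k^{-1}\sum_j\psi(X_j)$ converges to the square of the left side of (6). Taking $\eta$ small settles the logistic case.

For the barrier, the margins are at least $1-g+p$, where $p=(X-1)_+$, $g\ge0$ and w.h.p. $|g|\le2\eta\sqrt k$. Splitting according to whether $U'<-1$ shows that the limit of $k^{-1}\sum_j\exp(-p_j)$ is at most

$$\int E\exp(2-\rho a-B_T)\,d\mu+\|U'\|^2,$$

which is bounded independently of $\eta$. Lemma 2 raises all margins to $1-1/n$ at an extra cost of $C\eta^qD$. Finally divide $w$ by $1-1/n$. Only $o(n^2)$ pools are used, and each is scanned once. ∎

## 4 Comparison with Tuned $L_1$ Regularisation

Theorem 2 concerns the interpolating end of the regularisation path. On clean labels, the advantage of $q<1$ persists under tuning, even if $L_1$ is tuned with knowledge of the test error.

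**Theorem 3.** Assume (2) and clean labels, and let $\varphi=\ell$.

(a) Let $\alpha=\lambda k/D$, with $\lambda$ a sufficiently large constant. Every global solution of (1) has

$$er(\hat w)=O_P\big(A^{-2}+(nA)^{-1/2}\big)=O_P\big((\log m/n)^{2/(2+q)}\big).$$

(b) Suppose that $\log m\le n^{1/4}$ and that the non-zero $|w^*_i|$ are not all equal. W.h.p., simultaneously for all $\alpha>0$, the solution of (1) with $q=1$ has

$$er(\hat w)\ge c\,(\log m/n)^{2/3}/\log n .$$

For example, $q=1/2$ achieves the exponent $4/5$, while $L_1$ cannot exceed $2/3$. To exclude the irrelevant features, $L_1$ needs a penalty strong enough to rotate the relevant weights. A fractional norm excludes them with much less rotation.

## 5 Conclusions

For Gaussian features under (2), the non-convex problem (1) at the critical order has an exact limit, which a greedy algorithm approaches. This gives a two-sided answer to the question raised in [1]. On clean labels, under the conditions of Theorem 3, fractional norms beat $L_1$ by a power of the sample size. When noisy labels are interpolated, they are inconsistent.

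Our constants are characterised variationally, not in closed form. For the logistic loss we have not shown that $\mathcal O$ is a single point. Correlated features and $m$ polynomial in $n$ are not covered.

**A Word about Depth.** Minimising the squared weights of a diagonal linear network of depth $d$ amounts to taking $q=2/d$ [20]. For $d\ge3$, Theorem 2(a) shows that the minimum-norm network with unit margin has error of order $(\log m/n)^{(d-1)/(d+1)}$ on clean labels.

## Appendix

### Proof of Theorem 1

We first confine $(\rho,T)$ to a compact set. We then convert every good weight vector into a control that is at least as good, up to $o(1)$. Let $J^I$ denote (4) with $\mu$ restricted to an interval $I$.

**Lemma 3.** For each $M$ there are a compact interval $I_M$, interior to the support of $\mu$, and a compact set $\mathcal K_M$ with the following property. If $I\supseteq I_M$ and $J^I(\rho,T,u)\le M$, then $(\rho,T)\in\mathcal K_M$. On $\mathcal K_M$ we have $\rho>0$ for clean labels, and $T>0$ for the barrier.

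*Proof.* All norms are taken over $I$. Let $I_0=[-1,1]$ for noisy labels and $I_0=[1,2]$ for clean labels. Since $\varphi(x)\ge(-x)_+$, (5) gives

$$\int_{I_0}E(-\rho a-B_T)_+\,d\mu\le M+CT^{(1-q)/(2-q)}.$$

For noisy labels the left side is at least $c(|\rho|+\sqrt T)$, by homogeneity. For clean labels $\chi>0$ bounds $|\rho|$, and the left side is at least $c\sqrt T-C$. Since $(1-q)/(2-q)<1/2$, all of $|\rho|$, $T$ and $\|U\|$ are bounded.

If $\rho a\le1/4$, $B_T\le0$ and $U^a\le1/4$, the loss is at least $\ell(1/2)$. Hence

$$\tfrac12\mu\{a\in I:\rho a\le1/4\}\le M/\ell(1/2)+16\|U\|^2\le C.$$

For clean labels and large $I_M$, this forces $\rho\ge c$.

For the barrier, $U^a\ge1-\rho a-B_T$. So $\|U\|^2\ge\frac18\mu\{a\in I:|\rho a|\le1/2\}\ge c$ for large $I_M$. As $q<1$, (5) gives $T\ge c$. ∎

Given a positive step function $\gamma$ on $(0,T]$, define $\Phi$ backwards from $\Phi(T,\cdot)=\varphi$. On a piece $(t',t'']$ where $\gamma$ is constant, set

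$$\Phi(t,x)=-\gamma\log E\exp\big(-\Phi(t'',x+B_{t''-t})/\gamma\big),\qquad t'\le t<t''. \tag{7}$$

For $t<T$ this is finite, non-negative and non-increasing in $x$. Write $\Phi_\gamma=\Phi(0,\cdot)$.

We use Föllmer's drift (see [18]). Let $P_t$ be the heat semigroup, and let $f\ge0$ be bounded with $P_\Delta f>0$. The equation $dX_t=u_t\,dt+dB_t$, $X_0=x$, with $u_t=\partial_x\log P_{\Delta-t}f(X_t)$, has a solution whose endpoint has density proportional to $f$ relative to $N(x,\Delta)$. Moreover, $\frac12E\int u_t^2dt$ equals the relative entropy of that endpoint law. The solution is strong, because the drift is smooth for $t<\Delta$.

Applying this on each piece, with $f=\exp(-\Phi(t'',\cdot)/\gamma)$, gives a drift that is measurable in $x$ and satisfies

$$\Phi_\gamma(x)=E\Big[\varphi(x+B_T+U)+\tfrac12\int_0^T\gamma(t)u_t^2\,dt\Big]. \tag{8}$$

For $\gamma\equiv1$ we have

$$\Phi_1(x)\le C\exp(-x), \tag{9}$$

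uniformly for bounded $T$, provided that for the barrier $T$ is also bounded away from zero. This follows from Jensen's inequality for $\ell$ and from Gaussian tail bounds for $\iota$. Hölder's inequality gives

$$K(u)\le T^{q/2}\Big(\int_0^Te(t)\,dt\Big)^{1-q/2}. \tag{10}$$

Taking $\rho=T=1$ in (8)–(10) shows that $J^*<\infty$. By Lemma 3, $\mathcal O$ is non-empty and compact.

**Lemma 4.** Fix an integer $N$. Let $Z$ be a standard Gaussian matrix with $n$ rows and at most $m$ columns. Let $\alpha>0$ and a set $\mathcal B\subset\mathbb R^n$ of $n^{O(1)}$ vectors be deterministic. W.h.p. the following holds for every $b\in\mathcal B$ and every $v$ with entries in $n^{-N}\mathbb Z$ and $|v|\le n^N$. There is a positive step function $h$ on $(0,T]$, $T=|v|^2$, such that, with $\gamma=(1-q/2)\alpha h^q/L$,

$$\sum_j\Phi_\gamma(b_j)+\frac{q\alpha}2\int_0^Th^{q-2}dt\ \le\ \sum_j\varphi\big(b_j+(Zv)_j\big)+(1+o(1))\,\alpha\|v\|_q^q. \tag{11}$$

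*Proof.* We may assume that $v\ne0$ and that the right side is finite. List the non-zero entries so that $|v_{i_1}|\ge|v_{i_2}|\ge\cdots$, and put $t_l=v_{i_1}^2+\dots+v_{i_l}^2$. On $(t_{l-1},t_l]$, let $h$ be $|v_{i_l}|$ rounded up to an integer power of $1+1/\log n$. Let $\gamma_l$ be the value of $\gamma$ there.

The function $h$ is non-increasing, with $O(\log^2n)$ possible values and $n^{O(1)}$ possible breakpoints. So only $\exp(O(\log^3n))$ pairs $(T,h)$ occur.

With $Z_i$ denoting column $i$, define

$$Y^l=b+\sum_{l'\le l}v_{i_{l'}}Z_{i_{l'}},\qquad \Lambda_l=\frac1{\gamma_l}\sum_j\big[\Phi(t_{l-1},Y^{l-1}_j)-\Phi(t_l,Y^l_j)\big].$$

The sum $\Lambda_1+\dots+\Lambda_l$ depends on $v$ only through $(T,h)$ and the first $l$ indices and values. Fix these and $b$. Each step uses a new column and lies within one piece of $\gamma$. So (7) and the semigroup property give

$$E\exp(\Lambda_1+\dots+\Lambda_l)=1.$$

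There are at most $(3mn^{2N})^l$ choices of the first $l$ indices and values. By Markov's inequality and a union bound, w.h.p.

$$\Lambda_1+\dots+\Lambda_l\le lL',\qquad L'=L+C\log^3n=(1+o(1))L,$$

for all $b$, $v$ and $l$.

The $\gamma_l$ are non-increasing, so summation by parts gives

$$\sum_j\Phi_\gamma(b_j)-\sum_j\varphi\big(b_j+(Zv)_j\big)=\sum_l\gamma_l\Lambda_l\le L'\sum_l\gamma_l\le(1+o(1))(1-q/2)\,\alpha\|v\|_q^q.$$

Finally, $\int_0^Th^{q-2}dt\le\|v\|_q^q$, because $h$ was rounded up. ∎

The function $h$ can now be eliminated. By the weighted arithmetic–geometric mean inequality, for every $y\ge0$,

$$\gamma y+\frac{q\alpha}2h^{q-2}\ \ge\ \alpha\,(y/L)^{1-q/2}. \tag{12}$$

The right side is exactly the cost per unit time paid by the greedy algorithm.

*Passing to $\mu$.* Let $\mu_n=k^{-1}\sum_j\delta_{As_j}$. Its distribution function converges in probability to that of $\mu$, locally uniformly. A compact interval $I$ interior to the support of $\mu$ leaves positive mass on both sides. So w.h.p. $\mu_n(H)\ge\mu(H\cap I)$ for every half-line $H$. Integrate over level sets and let $I$ grow slowly. This gives deterministic intervals $I_n$, increasing to the interior of the support, such that w.h.p.

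$$\int f\,d\mu_n\ge\int_{I_n}f\,d\mu\quad\text{for all monotone }f\ge0. \tag{13}$$

*Rounding.* Let $J_n(w)\le J^*+1$, so that $\|w\|_q^q=O(D)$. Round $R$ and the entries of $(\tau,v)$ towards zero, to multiples of $n^{-N}$. An entry $x$ changes by at most $n^{-N(1-q)}|x|^q$, and w.h.p. all data entries are at most $n$ in magnitude. For large $N$, each margin therefore changes by at most $n^{-10}$. For the barrier, first multiply $w$ by $1+n^{-9}$ to preserve feasibility.

*Conclusion.* Let $\tilde v$ be the rounded $(\tau,v)$, and put $T=|\tilde v|^2$ and $\rho=R/A$ with $R$ rounded. Apply Lemma 4 with the $r-1$ columns of $(z_j)$ adjoined to $Z$, and with offsets $b=(Rs_j)_j$. Divide (11) by $k$. Then use (13), the drift (8) started from $\rho a$, and (12) with $y=ke(t)$. We obtain a control for $a\in I_n$ with

$$\int_{I_n}E\varphi(\rho a+B_T+U^a)\,d\mu+\lambda K(u)\le\frac1k\sum_j\varphi(y_j\langle w,x_j\rangle)+\lambda\frac{\|\tilde v\|_q^q}{D}+o(1).$$

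Both $\|\tilde v\|_q^q/D$ and $\chi|\rho|^q$ are bounded, so Lemma 3 puts $(\rho,T)$ in a fixed set $\mathcal K_M$. In particular $\tau=O(1)$, and therefore

$$\|w\|_q^q/D=\chi|\rho|^q+\|\tilde v\|_q^q/D+o(1).$$

Thus $J^{I_n}(\rho,T,u)\le J_n(w)+o(1)$.

For $a\notin I_n$, use the drift (8) with $\gamma\equiv1$. By (9), (10) and the subadditivity of $y^{1-q/2}$, this adds $o(1)$ to $J$, uniformly on $\mathcal K_M$.

Hence w.h.p. every $w$ with $J_n(w)\le J^*+1$ yields a triple with

$$J(\rho,T,u)\le J_n(w)+o(1),\qquad(\rho,T)=(R(w)/A,\,T(w))+o(1).$$

Together with Proposition 1, this proves (i) and (iii). Part (ii) follows from compactness and the definition of $\mathcal O$. ∎

### Proof of Theorem 2

Take $\lambda=1$. For controls on $[0,1]$, define

$$M(\beta,\kappa)=\min\{K(u)^{1/(2-q)}:\ \beta a+B_1+U^a\ge\kappa\quad\mu\otimes P\text{-a.e.}\},$$

where $\kappa>0$, and $\beta>0$ for clean labels. The feasible set is closed and convex, and it is non-empty by (8)–(10) and scaling. The norm is uniformly convex, so the minimum is attained. The constraint is linear in $(\beta,\kappa,u)$, so $M$ is convex and hence continuous. It is also positive.

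By Brownian scaling, with $\beta=\rho/\sqrt T$ and $\kappa=1/\sqrt T$,

$$\inf_uJ(\rho,T,u)=\kappa^{-q}\big(\chi|\beta|^q+M(\beta,\kappa)^{2-q}\big). \tag{14}$$

By Lemma 3 and continuity, $\mathcal O$ corresponds to the set of minimisers of (14). We show that there is only one.

We use the following fact twice. If $F>0$ is convex and $0<\omega<1$, then all minimisers of $F/\kappa^\omega$ have the same $\kappa$. Otherwise the strict concavity of $\kappa^\omega$ would make the midpoint of two minimisers better.

(a) Rescaling $a$ gives $M(\beta,\kappa)=\beta^{-1/2}M(1,\kappa)$. For fixed $\kappa$, the unique minimiser of (14) is then

$$\beta=\Big(\frac{(2-q)\,M(1,\kappa)^{2-q}}{2q\chi}\Big)^{2/(2+q)}.$$

After substitution, it remains to minimise $F(\kappa)/\kappa^\omega$, where

$$F(\kappa)=M(1,\kappa)^{2/3},\qquad\omega=\frac{2+q}{3(2-q)}<1.$$

The epigraph of $F$ is $\{(\kappa,\beta):M(\beta,\kappa)\le\beta\}$, which is convex. So $F$ is convex, and the minimiser $\kappa_q$ is unique and depends only on $q$. By Theorem 1(ii) and (3), $A\cdot er(\hat w)\to1/(\pi\beta)$. This is the claim, with

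$$C_q=\frac1\pi\Big(\frac{2q}{(2-q)\,M(1,\kappa_q)^{2-q}}\Big)^{2/(2+q)}.$$

(b) Here we minimise $M(\beta,\kappa)/\kappa^{q/(2-q)}$, so the optimal $\kappa$ is unique.

Suppose that $\beta_1<\beta_2$ are both optimal. By strict convexity of the norm, they have the same optimal control $u$. At their midpoint this control has slack $(\beta_2-\beta_1)|a|/2$. Replace it by $u^a_t-\epsilon(a)Eu^a_t$, with $\epsilon(a)\in(0,1]$ small enough to remain feasible. This strictly lowers $K$ unless $Eu^a_t=0$ almost everywhere. That is impossible, since $EU^a\ge\kappa-\beta_1a>0$ for $a$ near zero. So $\beta$ is unique.

Next suppose that $\beta\le0$. Now $\mu$ is a probability measure with mean $Es>0$. The average $\bar u=\int u^a\mu(da)$ is therefore feasible for $(0,\kappa)$, and by convexity it is also optimal. The control $\bar u_t-\epsilon aE\bar u_t$ is feasible for $(\epsilon E\bar U,\kappa)$. It lowers $2e(t)$ by

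$$(2\epsilon Es-\epsilon^2Es^2)(E\bar u_t)^2.$$

Since $E\bar U\ge\kappa>0$, this is a strict improvement for small $\epsilon$, a contradiction. Thus $0<\beta<\infty$.

By Theorem 1(ii), $er(\hat w)\to P(\beta s+G\le0)$. The density of $s$ is larger at $a$ than at $-a$ for every $a>0$. So this limit lies strictly between the Bayes error $P(s\le0)$ and $1/2$. ∎

### Proof of Theorem 3(a)

Write $\lambda=\delta^{-1-q}$ with $\delta\le1$, and $k'=k/\delta$. Until $\delta$ is fixed, constants do not depend on it.

Substitute $\rho=\delta\rho'$ and $a=a'/\delta$ in (4). Then $\delta J$ becomes the functional with $\lambda=1$, except that $K$ has the coefficient $\delta^{-1-q/2}\ge1$. Its infimum is at most $\int\ell\,d\mu+\chi$. So Lemma 3 and Theorem 1(ii) show that w.h.p. the solution satisfies

$$c\delta A\le R\le C\delta A,\qquad|\tau|^2+|v|^2\le C. \tag{15}$$

Put $b_j=Rs_j+\langle\tau,z_j\rangle$. W.h.p., uniformly over (15) and $T\le C$,

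$$\sum_j\big[E\ell(b_j+B_T)-\ell(b_j)\big]\ge ck'T,\qquad\sum_jE\,\ell'(b_j+B_T)^2\le Ck'. \tag{16}$$

For the first bound, each term equals $\frac12\int_0^TE\ell''(b_j+B_t)\,dt\ge0$. Moreover, at least $ck'$ examples have $\delta As_j\le1$ and $|z_j|\le1$; call these examples *close*. For the second bound, use $|\ell'(x)|\le\exp(-x)$ and $\sum_j\exp(-c\delta As_j+C|z_j|)\le Ck'$.

Round as before. Conditionally on the $s_j$ and $z_j$, apply Lemma 4 with these offsets and with $\alpha/2$ in place of $\alpha$. Take the drift (8) for each $b_j$. If $T>0$, define $y\ge0$ by $\sum_jEU_j^2=k'T^2y^2$. By (12), Jensen's inequality in time, the convexity of $\ell$ and (16), the left side of (11) is at least

$$\sum_j\ell(b_j)+k'T\big(c-Cy+\tfrac14\delta^{-1-q/2}y^{2-q}\big).$$

Since $2-q>1$, the bracket is non-negative for all $y\ge0$ once $\delta$ is small enough. Fix such a $\delta$.

Write $Q(R,\tau,v)$ for the objective (1). Undoing the rounding, we obtain

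$$Q(R,\tau,0)+\tfrac\alpha3\|v\|_q^q\le Q(R,\tau,v)+2n^{-9}.$$

As $\alpha\ge1$, global optimality gives $|v|\le1/n$ and $Q(R,\tau,0)\le Q(R,0,0)+2n^{-9}$.

It remains to bound $\tau$. The close examples w.h.p. satisfy $\sum z_jz_j^\top\succeq ckI$. With $\Gamma(R)=\sum_j\ell'(Rs_j)z_j$, Taylor's theorem therefore gives

$$Q(R,\tau,0)-Q(R,0,0)\ge ck|\tau|^2-|\Gamma(R)||\tau|-C\alpha R^{q-1}|\tau|.$$

We have $E|\Gamma(R)|^2\le Cn/R$ and $E|\Gamma'(R)|^2\le Cn/R^3$. Integrating $|\Gamma'|$ over the range (15) gives $\sup_R|\Gamma(R)|=O_P(\sqrt k)$. Also $\alpha R^{q-1}=O(k/A)$. Hence $|\tau|=O_P(k^{-1/2}+A^{-1})$, and (3) completes the proof. ∎

### Proof of Theorem 3(b)

Now put $A=(n/L)^{1/3}$ and $k=n/A$, so that $\sqrt{k/L}=A$. Almost surely the columns of the data are in general position. For every $\alpha>0$ the solution is then unique and has at most $n$ non-zero entries [19].

Suppose that for some $\alpha$ its error is below $c_0(L/n)^{2/3}/\log n$, where $c_0\le1$. Since $L\le n^{1/4}$, (3) gives

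$$R>0,\qquad|\tau|+|v|=o(R/\sqrt n),\qquad\|v\|_1=o(R). \tag{17}$$

*Step 1: $\alpha\ge ck/A$.* Apply Lemma 2 with $q=\eta=1$, $g_j=(1-As_j)_+$ and $p_j=(As_j-1)_+$, and call the result $v^\circ$. The vector $w^\circ=3Aw^*+2v^\circ$ has margins at least $1+As_j$, and $\|w^\circ\|_1\le C_1A$. W.h.p. $\sum_j\exp(-As_j)\le k$. So for $H\ge1$ the loss of $Hw^\circ$ is at most $k\exp(-H)$.

Let $\epsilon=1/(6C_1)$, and let $\mathcal J$ index the $\lceil\epsilon k\rceil$ smallest $s_j$. W.h.p. these are at most $2\epsilon/A$. By a union bound, w.h.p. every submatrix of $Z_{\mathcal J}$ with $\lceil k/L\rceil$ columns has norm at most $C\sqrt k$. Splitting $v$ into blocks of this size, in decreasing order of magnitude, gives

$$|Z_{\mathcal J}v|\le C\big(\sqrt k\,|v|+\sqrt L\,\|v\|_1\big).$$

By (17), the average margin of $\hat w$ over $\mathcal J$ is therefore at most $3\epsilon R/A$.

Take $H=\max\{R/(C_1A),H_0\}$, where $H_0\ge1$ satisfies $\exp(-H_0/2)\le\epsilon/4$. By Jensen's inequality, the loss of $\hat w$ is at least $\frac\epsilon2k\exp(-H/2)$. Comparing with $Hw^\circ$ and using $\|\hat w\|_1\ge R$, we get

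$$\tfrac\epsilon4k\exp(-H/2)\le\alpha(HC_1A-R).$$

The right side vanishes unless $H=H_0$. Hence $\alpha\ge ck/A$. Also $\alpha\le n$, since w.h.p. larger values give $\hat w=0$.

*Step 2: $|\tau|/R\ge c\alpha/(n\log n)$.* Let $g$ be the component of $\operatorname{sign}(w^*_S)$ perpendicular to $w^*$. By hypothesis $g\ne0$. Near $\hat w$ we have $\|w_S\|_1=R\|w^*\|_1+\langle g,\tau\rangle$. Define the convex function

$$V_\alpha(\tau')=\min_{R',v'}\Big[\sum_j\ell\big(R's_j+\langle\tau',z_j\rangle+(Zv')_j\big)+\alpha\|w^*\|_1|R'|+\alpha\|v'\|_1\Big].$$

The solution is a local, hence global, minimiser of the bracket plus $\alpha\langle g,\tau'\rangle$. Therefore $-\alpha g\in\partial V_\alpha(\tau)$.

Fix $\alpha\in[ck/A,n]$. The following estimates hold with probability $1-O(n^{-5})$. Taking $R'=\sqrt{n/\alpha}$ and $v'=0$, a Chernoff bound gives $V_\alpha(0)\le C\sqrt{n\alpha}$. The same competitor in (1) gives $R\le C\sqrt{n/\alpha}$.

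Let $\pi_j\in(0,1)$ be the values of $-\ell'$ at the margins attaining $V_\alpha(0)$. They are independent of the $z_j$, and $\sum_j\pi_j\le V_\alpha(0)$ because $|\ell'|\le\ell$. Hence

$$\Big|\sum_j\pi_jz_j\Big|\le C(n\alpha)^{1/4}\sqrt{\log n}=o(\alpha),\qquad\max_j|z_j|\le C\sqrt{\log n}.$$

Since $\ell''(x+h)\le\exp(|h|)\,|\ell'(x)|$, for $|\tau'|\le1/\sqrt{\log n}$ we obtain

$$V_\alpha(\tau')\le V_\alpha(0)+o(\alpha)|\tau'|+C\sqrt{n\alpha}\,\log n\,|\tau'|^2.$$

Put $\delta=c_1\sqrt{\alpha/n}/\log n$, with $c_1$ small. Then $V_\alpha\le V_\alpha(0)+\alpha|g|\delta/8$ on the ball of radius $\delta$.

These bounds extend to all $\alpha$ in the range, after decreasing $c_1$. Indeed, a geometric grid of ratio $1+n^{-3}$ has $O(n^4)$ points, and between neighbouring points $V_\alpha$ changes by at most that factor.

By convexity, also $V_\alpha\ge V_\alpha(0)-\alpha|g|\delta/8$ on the ball. If $|\tau|\le\delta/2$, a step of length $\delta/2$ along $-g$ would increase $V_\alpha$ by at least $\alpha|g|\delta/2$, which these two bounds exclude. Hence $|\tau|>\delta/2$, and

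$$\frac{|\tau|}R\ge\frac{c\,\alpha}{n\log n}\ge\frac{c\,(L/n)^{2/3}}{\log n}.$$

By (3), this contradicts the assumed error bound when $c_0$ is small. ∎
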